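# On the location of the maximum of the average of the Airy process and its time reversal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baik and Liu showed that the maximum of the average of the Airy process and its time reversal, minus a parabola, has distribution function $F_2^2$, and asked for the law of its location. We give a Fredholm Pfaffian formula for the joint density of the maximum and its distance from the origin, allowing an extra drift proportional to that distance. The proof folds the Airy line ensemble at time zero. Without the drift, we show that the folded ensemble, conditioned on an upper bound for the maximum, is a Pfaffian point process at positive times. Its kernel is built from the square of the Painlevé II numerator in the tacnode kernel. In this case we also obtain a Painlevé II formula for the conditional mean of the location, and a proof of the $F_2^2$ law that does not use last passage percolation.

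## 1. Introduction and result

### 1.1 Distribution of the argmax

The following notation is used throughout.

**Definition 1.1.** Let $F_2$ be the GUE Tracy–Widom distribution function [24], and put $r=F_2'/F_2$. Let $q$ be the Hastings–McLeod solution of $q''=xq+2q^3$, so that $q\sim \mathrm{Ai}$ at $+\infty$.

**Definition 1.2.** Let $\mathcal A_1>\mathcal A_2>\cdots$ be the Airy line ensemble [20, 7], whose top line is the Airy process. Put $\hat{\mathcal A}_i(u)=\mathcal A_i(u)-u^2$. For $\gamma\in\mathbb R$ and $u\ge0$, set
$$
G_\gamma(u)=\frac{\hat{\mathcal A}_1(u)+\hat{\mathcal A}_1(-u)}2+2\gamma u,\qquad D(u)=\frac{\hat{\mathcal A}_1(u)-\hat{\mathcal A}_1(-u)}2 .
$$
Let $M_\gamma$ be the maximum of $G_\gamma$ and $\tau_\gamma$ its location. We write $M=M_0$ and $\tau=\tau_0$.

We show in Section 2.3 that, almost surely, $\tau_\gamma$ exists, is unique and is positive. Our starting point is the following identity.

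**Theorem 1.1** ([3]). *For every $a\in\mathbb R$, $\ \mathbb P[M\le a]=F_2(a)^2$.*

Baik and Liu derived it from a limit theorem of Baik and Rains [5] for directed last passage percolation (DLPP) with a half-turn symmetry. They listed it among several variational identities for the Airy process and posed two problems: to find the distribution of the argmax, and to find direct proofs.

The argmax is known for some of the other identities. For $\hat{\mathcal A}_1$ itself it was computed in [18, 22], and the two answers were matched in [2]. The Airy process plus a Brownian motion is treated in the physics papers [14, 17]. For the sum of two independent Airy processes [4], the argmax is the position of the directed geodesic at a fixed time, and its law was found by Liu [16]. We know of no earlier formula for $\tau$. The two terms in $G_0$ are dependent, so neither the independence used in [16] nor the formula of [8] for a deterministic barrier is available.

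**Definition 1.3.** Set $p_u(x)=(4\pi u)^{-1/2}e^{-x^2/(4u)}$ and
$$
\mathrm{Ai}_u(x)=e^{-ux-2u^3/3}\mathrm{Ai}(x+u^2),\qquad \phi_\lambda(u,x)=e^{\gamma x-\gamma^2u}\,\mathrm{Ai}_u(\lambda+x-2\gamma u).
$$
Write $\phi_\lambda'$ for the derivative in the second argument. Given $u>0$, $x\in\mathbb R$ and $z,w\in\mathbb C$ with $z\neq0$, let
$$
f_\lambda(y)=\phi_\lambda(0,y)+(z-1)\int_x^\infty p_u(y-s)\phi_\lambda(u,s)\,ds+w\,p_u(y-x)\Big(\phi_\lambda(u,x)+\frac{y-x}{2u}\phi'_\lambda(u,x)\Big). \tag{1.1}
$$
Let $g_\lambda(y)$ be the same expression with $(y,x,z,w)$ replaced by $(-y,-x,1/z,w/z)$. Introduce the skew-symmetric form
$$
\Omega(f,g)=\int_{\mathbb R}\operatorname{sgn}(c)\,e^{2\gamma|c|}f(-c)g(c)\,dc .
$$
Define a $2\times2$ matrix kernel $L(\lambda,\mu)$ by $L_{11}=\Omega(f_\lambda,f_\mu)$, $L_{22}=\Omega(g_\lambda,g_\mu)$ and
$$
L_{12}(\lambda,\mu)=-L_{21}(\mu,\lambda)=\int_{\mathbb R}\Big(\operatorname{sgn}(c)\,e^{2\gamma|c|}f_\lambda(-c)g_\mu(c)-\mathrm{Ai}(\lambda-c)\mathrm{Ai}(\mu-c)\Big)dc. \tag{1.2}
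$$
Let $L^\circ$ denote $L$ at $z=1$, $w=0$. It does not depend on $u$ or $x$.

With $J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$, the Fredholm Pfaffian on $(a,\infty)$ is
$$
\operatorname{Pf}(J+L)_{(a,\infty)}=1+\sum_{m\ge1}\frac1{m!}\int_{(a,\infty)^m}\operatorname{Pf}\big[L(\lambda_i,\lambda_j)\big]_{i,j=1}^m\,d\lambda .
$$
All these integrals and the series converge absolutely. Our main result is the following formula.

**Theorem 1.2.** *For every $\gamma\in\mathbb R$, the triple $(M_\gamma,\tau_\gamma,D(\tau_\gamma))$ has the density*
$$
\mathsf p_\gamma(a,u,x)=\frac1{\pi i}\oint_{|z|=1}\frac{\partial^2}{\partial w^2}\operatorname{Pf}(J+L)_{(a,\infty)}\Big|_{w=0}\,dz \tag{1.3}
$$
*on $\mathbb R\times(0,\infty)\times\mathbb R$. Moreover,*
$$
\mathbb P[M_\gamma\le a]=\operatorname{Pf}(J+L^\circ)_{(a,\infty)}. \tag{1.4}
$$

This gives the limit law of the transversal fluctuation in the model behind Theorem 1.1.

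**Corollary 1.3.** *Fix $\mathsf q\in(0,1)$. Consider DLPP on $\{1,\dots,2N\}^2$ with weights of mass function $(1-\mathsf q)\mathsf q^k$, $k\geq 0$, invariant under the half-turn and otherwise independent. Let $(N+v_N,N-v_N)$ lie on a maximal path from $(1,1)$ to $(2N,2N)$. Then $\mathsf q^{1/6}(1+\sqrt{\mathsf q})^{-2/3}N^{-2/3}|v_N|$ converges in distribution to the law with density $\iint \mathsf p_0(a,u,x)\,da\,dx$.*

The proof of Theorem 1.2 rests on a picture. Take $\gamma=0$. The event $M<a$ says that, for $u\ge0$, the curves $\hat{\mathcal A}_i(u)-a$ stay below the curves $a-\hat{\mathcal A}_i(-u)$. Together they form one non-intersecting system, whose starting points are symmetric about $0$. When $a$ is lowered to $M$, the two families touch at $(\tau,D(\tau))$. In (1.3), the derivative in $w$ inserts a collision at $(u,x)$. The integral in $z$ forces the colliding curves to belong to different families.

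Splitting non-intersecting paths at a maximum is the method of [21, 22]. Auxiliary contour integrals of a similar kind appear in [13, 16].

### 1.2 The conditioned ensemble and Painlevé II

In this subsection $\gamma=0$. For $v,v'\in\mathbb C^2$ we write $[v,v']=v_1v_2'-v_2v_1'$.

**Definition 1.4.** Put $\theta(\zeta)=\zeta^3/6+a\zeta/2$. For real $\zeta$, let $\Psi_\pm(\zeta)=\Psi_\pm(\zeta;a)$ be the solutions of
$$
\frac{\partial}{\partial a}\Psi=\begin{pmatrix}i\zeta/2&q(a)\\ q(a)&-i\zeta/2\end{pmatrix}\Psi \tag{1.5}
$$
with $e^{-i\theta}\Psi_+\to(1,0)^T$ and $e^{i\theta}\Psi_-\to(0,1)^T$ as $a\to+\infty$. Set $\Phi=\Psi_++\Psi_-$.

Equation (1.5) is one half of the Lax pair of Painlevé II. The functions $\Psi_\pm$ extend to entire functions of $\zeta$, and Section 5 gives a formula for them.

**Theorem 1.4.** *Fix $a\in\mathbb R$ and a finite set $\mathcal U\subset(0,\infty)$. Conditionally on $M\le a$, the points*
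$$
\big(u,\ \hat{\mathcal A}_i(u)-a\big),\quad \big(u,\ a-\hat{\mathcal A}_i(-u)\big),\qquad u\in\mathcal U,\ i\ge1,
$$
*form a Pfaffian point process. Its kernel $K(s,x;t,y)$ is given by*
$$
\begin{aligned}
K_{11}&=\frac{i}{4\pi^2}\sum_{\rho,\sigma=\pm}\rho\sigma\int_{\Gamma_\rho}\!d\zeta\int_{\Gamma_\sigma}\!d\eta\;\frac{[\Psi_\rho(\zeta),\Psi_\sigma(\eta)]^2}{\zeta-\eta}\,e^{s\zeta^2+ix\zeta}\,e^{t\eta^2+iy\eta},\\
K_{12}&=\frac{i}{4\pi^2}\sum_{\rho=\pm}\rho\int_{\Gamma_\rho}\!d\zeta\int_{\mathbb R}\!d\eta\;\frac{[\Psi_\rho(\zeta),\Phi(\eta)]^2}{\zeta-\eta}\,e^{s\zeta^2+ix\zeta}\,e^{-t\eta^2-iy\eta}-1_{s<t}\,p_{t-s}(x-y),\\
K_{22}&=\frac{i}{4\pi^2}\int_{\mathbb R}\!d\zeta\int_{\mathbb R}\!d\eta\;\frac{[\Phi(\zeta),\Phi(\eta)]^2}{\zeta-\eta}\,e^{-s\zeta^2-ix\zeta}\,e^{-t\eta^2-iy\eta},
\end{aligned}
$$
*and $K_{21}(s,x;t,y)=-K_{12}(t,y;s,x)$. Here $\Gamma_\pm=\mathbb R\pm ic$ with $c>\max\mathcal U$, oriented from left to right.*

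When two independent families of non-intersecting paths touch, one obtains the determinantal tacnode process [1, 10, 12]. Liechty and Wang [15, (30)] wrote its kernel, up to scaling, as a double integral of $[\Psi_\rho(\zeta),\Psi_\sigma(\eta)]/(\zeta-\eta)$. Theorem 1.4 describes a half-turn symmetric tacnode, in which the numerator is squared. We show in Section 3.2 that this square produces the square in Theorem 1.1. That gives a proof of Theorem 1.1 without DLPP.

The conditional mean of $\tau$ has a short formula.

**Theorem 1.5.** *Let $W(\zeta;a)=[\partial_\zeta\Psi_+(\zeta;a),\Psi_+(\zeta;a)]$. For almost every $a$,*
$$
\mathbb E[\tau\mid M=a]=\frac1{2\pi r(a)}\int_{\mathbb R}\big(\operatorname{Re}W(\zeta;a)\big)^2d\zeta .
$$
*In particular, $\mathbb E[\tau]=\frac1\pi\iint_{\mathbb R^2}F_2(a)^2\big(\operatorname{Re}W(\zeta;a)\big)^2\,d\zeta\,da$.*

## 2. Proof of Theorem 1.2

### 2.1 Folding non-intersecting bridges

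Let $T=n^{1/3}$. Let $X_1>\dots>X_n$ be non-intersecting Brownian bridges on $[-T,T]$, of variance $2$ per unit time, which start and end at $-2T^2$. By [7, Theorem 3.1], for each $k$ the lines $X_1,\dots,X_k$ converge jointly in law to $\hat{\mathcal A}_1,\dots,\hat{\mathcal A}_k$, uniformly on compact sets. A superscript $(n)$ marks the quantities of Definition 1.2 built from $X_1$, with $0\le u\le T$.

Let $\psi_k$ be the orthonormal Hermite functions, so that $\psi_k''=(y^2-2k-1)\psi_k$. For $0\le u<T$, define
$$
h_k(u,x)=(2T)^{-1/4}\sqrt{\frac{T}{T-u}}\Big(\frac{T+u}{T-u}\Big)^{k/2}e^{-\frac{u(x+2T^2)^2}{4(T^2-u^2)}}\,\psi_k\bigg(\frac{(x+2T^2)\sqrt T}{\sqrt{2(T^2-u^2)}}\bigg). \tag{2.1}
$$
The generating function of the Hermite polynomials gives
$$
\sum_{k\ge0}\frac{v^k}{\sqrt{k!}}h_k(u,x)=(8\pi T)^{1/4}e^{v^2/2}\,p_{T-u}\big(x+2T^2-2\sqrt T v\big).
$$
Hence $h_k(s,\cdot)=p_{t-s}*h_k(t,\cdot)$ for $s<t$. Also, $h_0,\dots,h_{n-1}$ span the same space as the derivatives of $p_{T-u}(x+2T^2)$ of order less than $n$. At $u=0$ they are orthonormal.

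By the Karlin–McGregor formula, $X(0)$ has density $\det[h_k(0,x_i)]^2$ on the Weyl chamber. Given $X(0)$, the processes $X(u)$ and $X(-u)$, $u\geq 0$, are independent. Each is the Doob transform, by $\det[h_k(u,x_i)]$, of Brownian motions killed at the first collision.

Fix $a>-2T^2+2\gamma T$ and fold the ensemble by setting
$$
\xi_{2i-1}(u)=X_i(u)+2\gamma u-a,\qquad \xi_{2i}(u)=-\big(X_i(-u)+2\gamma u-a\big).
$$
Then $\xi_1-\xi_2=2(G^{(n)}_\gamma-a)$ and $\xi_1+\xi_2=2D^{(n)}$. The starting configuration is
$$
\xi^0=(-c_1,c_1,\dots,-c_n,c_n),\qquad c_i=a-X_i(0).
$$
The event $M_\gamma^{(n)}<a$ says that the odd and even families never meet. Put
$$
e_{k,+}(u,x)=e^{\gamma x-\gamma^2u}h_k(u,a+x-2\gamma u),\qquad e_{k,-}(u,x)=e_{k,+}(u,-x).
$$
These also satisfy $e(s,\cdot)=p_{t-s}*e(t,\cdot)$. Order the indices $\alpha$ as $(0,+),(0,-),\dots,(n-1,+),(n-1,-)$, and let $\Delta_u(\xi)=\det[e_\alpha(u,\xi_j)]$, a determinant of size $2n$.

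**Lemma 2.1.** *Let $m\geq 0$ and $0=u_0<u_1<\dots<u_m<T$. On the event $M^{(n)}_\gamma<a$, the joint density of $c$ and $\xi^l=\xi(u_l)$, $1\le l\le m$, is*
$$
\prod_{i=1}^ne^{2\gamma c_i}\;\prod_{l=1}^m\det\big[p_{u_l-u_{l-1}}(\xi^{l-1}_i-\xi^l_j)\big]_{i,j=1}^{2n}\;\Delta_{u_m}(\xi^m). \tag{2.2}
$$
*Here each of $\xi^0,\dots,\xi^m$ lies in the chamber $\cdots<\xi_3<\xi_1<\xi_2<\xi_4<\cdots$.*

*Proof.* Let $\Delta^+_u=\det[e_{k,+}(u,\xi_{2i-1})]$ and $\Delta^-_u=\det[e_{k,-}(u,\xi_{2i})]$. By the Cameron–Martin formula, the odd and even families are Doob transforms by $\Delta^+$ and $\Delta^-$. The density of $c$ is $\Delta_0^+\Delta_0^-\prod e^{2\gamma c_i}$.

Up to time $u=u_m$, the law of $\xi$ is therefore obtained as follows. Choose $c$ from Lebesgue measure, run independent Brownian motions from $\xi^0$, kill them at a collision within a family, and weight by $\Delta_u^+\Delta_u^-\prod e^{2\gamma c_i}$.

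Given $\xi(u)$ in the chamber, the probability that the two families do not meet later is
$$
\Delta_u/(\Delta_u^+\Delta_u^-). \tag{2.3}
$$
Indeed, for distinct ordered endpoints this probability is a Karlin–McGregor determinant of size $2n$ divided by two of size $n$. Merging the endpoints within each family gives (2.3). The assumption on $a$ ensures that the two merged endpoints are in the right order. Applying the Karlin–McGregor formula to all $2n$ paths on $[0,u]$ now gives (2.2). ∎

We will use de Bruijn's identity in the form
$$
\int_{0<c_1<\dots<c_n}\det[F_\alpha(\xi^0_j)]\prod_ie^{2\gamma c_i}\,dc=\operatorname{Pf}[\Omega(F_\alpha,F_\beta)]. \tag{2.4}
$$
With $m=0$ it gives
$$
\mathbb P[M_\gamma^{(n)}<a]=\operatorname{Pf}\big[\Omega(e_\alpha(0,\cdot),e_\beta(0,\cdot))\big]. \tag{2.5}
$$

### 2.2 The density for finite $n$

Define $F_{k,+}$ and $F_{k,-}$ as $f_\lambda$ and $g_\lambda$ in Definition 1.3, with $e_{k,+}$ in place of $\phi_\lambda$.

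**Proposition 2.2.** *On the set where $a>-2T^2+2\gamma T$ and $0<u<T$, the triple $(M^{(n)}_\gamma,\tau_\gamma^{(n)},D^{(n)}(\tau^{(n)}_\gamma))$ has a density. It equals $4$ times the coefficient of $z^{-1}w^2$ in $\operatorname{Pf}[\Omega(F_\alpha,F_\beta)]$.*

*Proof.* Let $\nu_{a,u}(x,y)$, $x<y$, be the density of $(\xi_1(u),\xi_2(u))$ on the event $M_\gamma^{(n)}<a$. We first compute
$$
\lim_{\delta\downarrow0}\delta^{-2}\nu_{a,u}(x-\delta,x+\delta), \tag{2.6}
$$
and then show that it is the desired density.

*Step 1.* Take $m=1$ in (2.2). The two determinants are smooth, antisymmetric in $\xi^1$, and have Gaussian decay. Set $(\xi^1_1,\xi^1_2)=(x-\delta,x+\delta)$ and divide each determinant by $2\delta$. In the limit, the two corresponding columns become the value and the derivative at $x$. The other $2n-2$ points are integrated out, with exactly $n-1$ of them above $x$. Thus (2.6) exists locally uniformly in $x$, and equals $4$ times this integral.

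Now apply Andréief's identity on $\mathbb R$ together with two extra atoms. Give $\mathbb R$ the measure $(1+(z-1)1_{s>x})\,ds$, and give each atom mass $w$. Evaluation at the two atoms means taking the value and the derivative at $x$. The integral above is then the coefficient of $z^{n-1}w^2$ in the left side of (2.4), formed with the functions
$$
y\mapsto\int p_u(y-s)\big(1+(z-1)1_{s>x}\big)e_\alpha(u,s)\,ds+w\Big(p_u(y-x)e_\alpha(u,x)+\partial_xp_u(y-x)\,\partial_xe_\alpha(u,x)\Big).
$$
This function is $F_{k,+}$ when $\alpha=(k,+)$ and $zF_{k,-}$ when $\alpha=(k,-)$. Removing the factor $z^n$ from the Pfaffian shows that (2.6) is the expression in the statement.

*Step 2.* We recall the decomposition of a Brownian path at its maximum [19]. Let $\mathbb W^b$ be the law of a Brownian motion $G$ on $[0,S]$ with unit variance, constant drift and $G(0)=b$. For $a>b$ and $0<u<S$, put
$$
\mathbb W^b_{a,u,\delta}=\mathbb W^b\big(\,\cdot\,;\ \max G<a,\ G(u)\in dy\big)/dy\,\big|_{y=a-\delta}.
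$$
Then, in the sense of weak convergence of measures on paths,
$$
\mathbb W^b\big(\,\cdot\,;\ \max G\in da,\ \operatorname{argmax}G\in du\big)=\lim_{\delta\downarrow0}\frac1{2\delta^2}\mathbb W^b_{a,u,\delta}\;da\,du. \tag{2.7}
$$
Indeed, given $G(S)=b'$, both sides make $a-G$ a pair of independent three-dimensional Bessel bridges that vanish at time $u$. To check the constant, take zero drift and let $\mathfrak h_t(d)$ be the density of the first passage time to distance $d$. The left side has mass $2\mathfrak h_u(a-b)\mathfrak h_{S-u}(a-b')\,db'$. Each of the two killed transition densities on the right is asymptotic to $2\delta\mathfrak h$. Also, for fixed $u$ and $S$, the mass of $\delta^{-2}\mathbb W^b_{a,u,\delta}$ is at most $Ce^{-(a-b)^2/C}$ for all $\delta\le1$.

Fix $S<T$. On $[-S,S]$, the law of $X$ has density
$$
\det[h_k(S,X_i(S))]\,\det[h_k(S,X_i(-S))]\;1\{X_1>\dots>X_n\} \tag{2.8}
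$$
with respect to independent two-sided Brownian motions started from Lebesgue measure. Under this reference measure, $G=G^{(n)}_\gamma$ is a Brownian motion with unit variance and drift $2\gamma$. It is independent of $D^{(n)},X_2,\dots,X_n$.

Let $\chi\in C_c(\mathbb R)$. Multiply (2.8) by $\chi(D^{(n)}(u))$ and by the probability (2.3) at time $S$, taken to be $0$ if $G(S)\ge a$. Integrate out $D^{(n)},X_2,\dots,X_n$, and call the result $\Theta_{a,u}(G)$. This functional is bounded. It is also continuous, because $\min(X_1-X_2)=0$ is a null event when $X_2(0)$ is Lebesgue distributed. By (2.7) and dominated convergence in $b$, for $u<S$,
$$
\begin{aligned}
\frac{\mathbb E\big[\chi(D^{(n)}(u));\ M^{(n)}_\gamma\in da,\ \tau^{(n)}_\gamma\in du\big]}{da\,du}
&=\lim_{\delta\downarrow0}\frac1{2\delta^2}\int_{-\infty}^a\mathbb W^b_{a,u,\delta}(\Theta_{a,u})\,db\\
&=\lim_{\delta\downarrow0}\frac1{2\delta^2}\int\chi(x)\,2\nu_{a,u}(x-\delta,x+\delta)\,dx .
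\end{aligned}
$$
The last factor $2$ is the Jacobian of $(G,D)\mapsto(\xi_1,\xi_2)$. Since $S<T$ is arbitrary, (2.6) is the density. ∎

### 2.3 The limit $n\to\infty$

For $a<\lambda\le a+T^2$, put $\phi^{(n)}_\lambda=T^{1/2}e_{k,+}$ with $k=n-\lceil T(\lambda-a)\rceil$. For larger $\lambda$, put $\phi_\lambda^{(n)}=0$.

**Lemma 2.3.** *The functions $\phi^{(n)}_\lambda(u,x)$ and their $x$-derivatives converge pointwise to $\phi_\lambda(u,x)$ and $\phi_\lambda'(u,x)$. Let $a$ and $u\ge0$ range over bounded sets. For every sufficiently large $\kappa$ there is $C$ such that, for all large $n$,*
$$
|\phi_\lambda^{(n)}(u,x)|+|\partial_x\phi_\lambda^{(n)}(u,x)|\le Ce^{-\lambda-\kappa x},\qquad \lambda>a,\ x\in\mathbb R. \tag{2.9}
$$

*Proof.* Let $\ell=(n-k)/T$ and $v(x)=\psi_k(\sqrt{2n}+x/\sqrt{2T})$. We use two classical facts [23, Theorems 8.22.9 and 8.91.3]. First, $2^{-1/4}n^{1/12}v(x)-\mathrm{Ai}(x+\ell)\to0$ uniformly for bounded $x$ and $\ell$. Second, $\|\psi_k\|_\infty\le C(k+1)^{-1/12}$.

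In (2.1), the power and the exponential have product $e^{-u(x+\ell)-2u^3/3+o(1)}$. The argument of $\psi_k$ is $\sqrt{2n}+x'/\sqrt{2T}$ with $x'\to x+u^2$. This proves the convergence of $\phi_\lambda^{(n)}$.

We claim that for every $\kappa>0$ and all large $n$,
$$
n^{1/12}|v(x)|\le C_\kappa e^{-\kappa(x+\ell)},\qquad x\in\mathbb R,\ 0\le k<n. \tag{2.10}
$$
We have $v''=Vv$ with $V(x)=x+\ell+\frac{x^2}{4T^2}-\frac1{2T}$. If $V\ge\kappa^2$ on $[x_*,\infty)$, then the maximum principle gives $|v(x)|\le\|\psi_k\|_\infty e^{-\kappa(x-x_*)}$ there. For $x<x_*$ the same bound is trivial.

If $k\ge n/2$, take $x_*=-\ell+\kappa^2+1$. If $k<n/2$, then $\ell>T^2/2$, and the term $x^2/(4T^2)$ allows the choice $x_*=-\ell-T$. The resulting factor $e^{-\kappa T}$ absorbs $n^{1/12}$. This proves (2.10).

For all $x$ and all $k<n$, the product of the power and the exponential in (2.1) is at most $Ce^{-ux}$, and $x'\ge\min(x,2x)$. Use (2.10) with a large exponent for $x\ge0$ and with exponent $1$ for $x<0$. This gives (2.9) for $\phi^{(n)}_\lambda$. The statements about the derivative follow from $\partial_x\phi^{(n)}_\lambda(u,\cdot)=p_1'*\phi^{(n)}_\lambda(u+1,\cdot)$. ∎

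Define $f^{(n)}_\lambda$, $g_\lambda^{(n)}$ and $L^{(n)}$ from $\phi_\lambda^{(n)}$ as in Definition 1.3. In (1.2), the subtracted term is now $e^{2\gamma c}\phi^{(n)}_\lambda(0,-c)\phi^{(n)}_\mu(0,-c)$. By orthonormality,
$$
\int e^{2\gamma c}e_{k,+}(0,-c)\,e_{l,+}(0,-c)\,dc=\delta_{kl}.
$$
Thus $L^{(n)}$ is the step kernel whose values are $T$ times the $2\times2$ blocks of $[\Omega(F_\alpha,F_\beta)]-\operatorname{diag}(J,\dots,J)$. Expanding in principal sub-Pfaffians gives
$$
\operatorname{Pf}[\Omega(F_\alpha,F_\beta)]=\operatorname{Pf}(J+L^{(n)})_{(a,\infty)}.
$$

By (2.9), the differences $f^{(n)}_\lambda(y)-\phi^{(n)}_\lambda(0,y)$ and $g^{(n)}_\lambda(y)-\phi^{(n)}_\lambda(0,-y)$ are $O(e^{-\lambda-\kappa|y|})$ for every $\kappa$. Expand the integrands of $L^{(n)}$ accordingly. The product $\phi^{(n)}_\lambda(0,-c)\phi^{(n)}_\mu(0,-c)$ with $c>0$ cancels in (1.2). In every other term, one factor decays faster than any exponential in $|c|$, and the other grows at most at a fixed exponential rate. Hence $L^{(n)}\to L$ pointwise, and
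$$
|L^{(n)}_{ij}(\lambda,\mu)|\le Ce^{-\lambda-\mu}, \tag{2.11}
$$
locally uniformly in $a$, $u>0$, $x$, $z\ne0$ and $w$.

By Hadamard's inequality and dominated convergence, the Fredholm Pfaffians converge, with locally uniform bounds. By Cauchy's formula, the densities of Proposition 2.2 converge to (1.3), again with locally uniform bounds. In the same way, (2.5) converges to the right side of (1.4). That limit is $1-O(e^{-2a})$ as $a\to+\infty$, because $L^\circ$ does not depend on $a$.

It remains to localize the maximum. The last statement shows that $M^{(n)}_{\gamma+1}$ is tight from above. By the convergence of $X_1$, also $M_{\gamma+1}<\infty$ almost surely. Moreover,
$$
\sup_{u\ge S}G_\gamma^{(n)}(u)\le M^{(n)}_{\gamma+1}-2S,
$$
and the same inequality holds in the limit. So $G_\gamma$ attains its maximum, and $\tau^{(n)}_\gamma$ is tight.

On any compact interval, the increments of $\hat{\mathcal A}_1$ are absolutely continuous with respect to those of a Brownian motion of variance $2$ [7, Proposition 4.1]. Hence $\tau_\gamma$ is almost surely unique and positive. It follows that $(M^{(n)}_\gamma,\tau^{(n)}_\gamma,D^{(n)}(\tau_\gamma^{(n)}))$ converges in law to $(M_\gamma,\tau_\gamma,D(\tau_\gamma))$, jointly with the lines. Testing against continuous functions with compact support in $\{u>0\}$ gives (1.3). In particular $M_\gamma$ has no atoms, and (1.4) follows. This completes the proof of Theorem 1.2.

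*Proof of Corollary 1.3.* Let $\mathcal T(v)$ be the last passage time from $(1,1)$ to $(N+v,N-v)$. It involves only independent weights. By the symmetry, the best path through this site has weight
$$
\mathcal T(v)+\max_{|v'-v|\le1}\mathcal T(-v')+O(\log N),
$$
uniformly in $v$, with probability tending to one.

Let $H_N$ be $\mathcal T$ centered and scaled, with $v$ scaled as in the statement. Then $H_N\to\hat{\mathcal A}_1$ in law, uniformly on compact sets [11]. For each $y$, the probability $\mathbb P[\max_{|u|>S}H_N(u)>y]$ is arbitrarily small once $S$ and $N$ are large [3, Section 2]. Since $\tau$ is unique, the scaled $|v_N|$ converges to $\tau$. ∎

*Remark 2.1.* We have $G_\gamma(\gamma+v)-\gamma^2=\frac12\big(\mathcal A_1(\gamma+v)+\mathcal A_1(-\gamma-v)\big)-v^2$. The Airy process is stationary and mixing [20, 9], so the two terms become independent as $\gamma\to+\infty$. Thus $\gamma$ interpolates between the present problem and the midpoint of the directed geodesic. We have not derived the formula of [16] from (1.3).

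## 3. Proof of Theorems 1.1 and 1.4

In this section $\gamma=0$. Put $m_\pm=e^{\mp i\theta}\Psi_\pm$. We need the following facts, which are proved in Section 5.

**Lemma 3.1.**

(i) *We have $m_+=(1+\widetilde R,\,-\widetilde Q)^T$, where $\widetilde F(\zeta)=\int_0^\infty F(\ell)e^{i\ell\zeta}d\ell$. The functions $Q$ and $R$ are real and smooth, they and their derivatives decay faster than any exponential, and $R(0)=r(a)$. The vector $m_-(\zeta)$ is $m_+(-\zeta)$ with its components exchanged.*

(ii) *The function $e^{\pm i\theta}\Phi$ is bounded on $\pm\operatorname{Im}\zeta\ge0$.*

(iii) *$[\Psi_+,\Psi_-]=1$.*

By (i), $m_\pm$ is entire and bounded on every half-plane $\pm\operatorname{Im}\zeta\ge-c$.

### 3.1 The inverse of $J+L^\circ$

Write $\lambda=a+\ell$, and regard $\mathcal L=J+L^\circ$ as an operator on $\mathcal H=L^2((0,\infty);\mathbb C^2)$. We label the two components by $+$ and $-$, and use the bilinear pairing $\langle\beta,\alpha\rangle=\sum_\sigma\int\beta_\sigma\alpha_\sigma$. The operator $\mathcal L$ is skew-symmetric for this pairing.

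Define $U:\mathcal H\to L^2(\mathbb R)$ by
$$
U\alpha(x)=\sum_{\sigma=\pm}\int_0^\infty \mathrm{Ai}(a+\ell+\sigma x)\alpha_\sigma(\ell)\,d\ell .
$$
Since the Airy transform is unitary, $U$ is bounded, and the term subtracted in (1.2) is restored by $J$. Therefore
$$
\langle\beta,\mathcal L\alpha\rangle=\Omega(U\beta,U\alpha). \tag{3.1}
$$

Let $\hat f(\zeta)=\int f(x)e^{-i\zeta x}dx$, and let $H^2_\pm$ be the Hardy spaces of the upper and lower half-planes. If $\hat g=\hat g_++\hat g_-$ with $\hat g_\pm\in H^2_\pm$, then
$$
\Omega(f,g)=\frac1{2\pi}\int_{\mathbb R}\hat f\,(\hat g_--\hat g_+)\,d\zeta. \tag{3.2}
$$
For $\sigma\operatorname{Im}\zeta>0$, let $\epsilon_\sigma^\zeta\in\mathcal H$ have $\sigma$-component $e^{i\sigma\ell\zeta}$ and other component $0$. Put $A_\sigma(\zeta)=\langle\epsilon^\zeta_\sigma,\alpha\rangle$. The map $\alpha\mapsto(A_+,A_-)$ identifies $\mathcal H$ with $H^2_+\oplus H^2_-$, and
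$$
\widehat{U\alpha}=e^{2i\theta}A_++e^{-2i\theta}A_-. \tag{3.3}
$$

**Proposition 3.2.** *The operator $\mathcal L$ is invertible, and*
$$
\langle\epsilon_\rho^\zeta,\mathcal L^{-1}\epsilon_\sigma^\eta\rangle=i\rho\sigma\,\frac{[m_\rho(\zeta),m_\sigma(\eta)]^2}{\zeta-\eta}. \tag{3.4}
$$
*For every $f\in L^2(\mathbb R)$,*
$$
\Omega(f,U\mathcal L^{-1}\epsilon^\eta_\sigma)=\frac{\sigma}{2\pi i}\int_{\mathbb R}\hat f(\zeta)\,\frac{[\Phi(\zeta),m_\sigma(\eta)]^2}{\zeta-\eta}\,d\zeta. \tag{3.5}
$$

*Proof.* Fix $\sigma$ and $\eta$. As a function of $\zeta$, the right side of (3.4) lies in $H^2_\rho$, since the singularity is removable when $\rho=\sigma$. Let $\alpha\in\mathcal H$ be the vector with these transforms $A_\rho$. Put $d_\pm(\zeta)=[\Psi_\pm(\zeta),m_\sigma(\eta)]$ and $d=d_++d_-$. By (3.3),
$$
\widehat{U\alpha}=i\sigma\,\frac{d_+^2-d_-^2}{\zeta-\eta}=i\sigma\,\frac{d\,d_+}{\zeta-\eta}-i\sigma\,\frac{d\,d_-}{\zeta-\eta}.
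$$
By Lemma 3.1, $d\,d_\pm=(e^{\pm i\theta}d)(e^{\mp i\theta}d_\pm)$ is bounded and analytic on $\pm\operatorname{Im}\zeta\ge0$. Also $d_\sigma(\eta)=0$. So the last two terms lie in $H^2_+$ and $H^2_-$ respectively. By (3.2), $\Omega(f,U\alpha)$ equals the right side of (3.5).

Take $f=U\beta$, where $\beta$ has transforms $B_\pm$. By (3.1) and (3.3),
$$
\langle\beta,\mathcal L\alpha\rangle=\sum_{\rho=\pm}\frac{\sigma}{2\pi i}\int_{\mathbb R}\frac{B_\rho(\zeta)\,\big(e^{i\rho\theta(\zeta)}d(\zeta)\big)^2}{\zeta-\eta}\,d\zeta .
$$
The numerator lies in $H^2_\rho$. By Cauchy's formula, the term $\rho=-\sigma$ vanishes, and the term $\rho=\sigma$ equals $B_\sigma(\eta)[\Phi(\eta),\Psi_\sigma(\eta)]^2=B_\sigma(\eta)$. Hence $\mathcal L\alpha=\epsilon_\sigma^\eta$.

The vectors $\epsilon^\eta_\sigma$ span a dense subspace, so $\mathcal L$ has dense range. It is a compact perturbation of $J$, and is therefore invertible. ∎

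### 3.2 Direct proof of Theorem 1.1

Write $\mathcal L^{-1}=-J+N$. The kernel $N(\ell,\ell')$ is bounded, continuous and skew-symmetric. We have $\operatorname{Pf}(J+L^\circ)^2=\det(I-JL^\circ)$, and the resolvent kernel of $JL^\circ$ is $NJ$. The logarithmic derivative of a Fredholm determinant with respect to the left endpoint is the trace of the resolvent kernel at that endpoint. So (1.4) gives
$$
\frac{d}{da}\log\mathbb P[M\le a]=\tfrac12\operatorname{tr}\big(N(0,0)J\big)=-N_{+-}(0,0).
$$
By (3.4),
$$
N_{+-}(0,0)=\lim_{y\to\infty}y^2\langle\epsilon_+^{iy},N\epsilon_-^{-iy}\rangle=\lim_{y\to\infty}\frac y2\Big(1-[m_+(iy),m_-(-iy)]^2\Big).
$$
By Lemma 3.1(i), the bracket is $(1+\widetilde R(iy))^2-\widetilde Q(iy)^2=1+2r(a)/y+O(y^{-2})$. The limit is therefore $-2r(a)$. Thus $\mathbb P[M\le a]$ and $F_2(a)^2$ have the same logarithmic derivative. Both tend to $1$ at $+\infty$, so they are equal. ∎

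### 3.3 Proof of Theorem 1.4

Put $P_{t,y}=p_t(\cdot-y)$. Integrating (2.2) over $c$ with (2.4) turns the first determinant into $\operatorname{Pf}[\Omega(P_{u_1,\xi_i^1},P_{u_1,\xi_j^1})]$. The density of $(\xi^1,\dots,\xi^m)$ is then a Pfaffian times a chain of determinants. By the Pfaffian Eynard–Mehta theorem [6, Theorem 1.9], it defines a Pfaffian process. That theorem is stated for finite sets, and passes to our continuous functions with Gaussian decay by Riemann sums. It gives the finite-$n$ version of the kernel
$$
\begin{aligned}
K_{11}&=\langle\mathbf e_{s,x},\mathcal L^{-1}\mathbf e_{t,y}\rangle,\\
K_{12}&=\langle\mathbf e_{s,x},\mathcal L^{-1}\mathbf v_{t,y}\rangle-1_{s<t}\,p_{t-s}(x-y),\\
K_{22}&=\langle\mathbf v_{s,x},\mathcal L^{-1}\mathbf v_{t,y}\rangle+\Omega(P_{s,x},P_{t,y}).
\end{aligned} \tag{3.6}
$$
Here $\mathbf e_{s,x}\in\mathcal H$ has components $\phi_{a+\ell}(s,\pm x)$, and $\mathbf v_{t,y}$ has components $\Omega(\phi_{a+\ell}(0,\pm\,\cdot),P_{t,y})$. For finite $n$, one replaces $\phi$ by $\phi^{(n)}$ everywhere.

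By Lemma 2.3 and (2.11), the finite-$n$ vectors converge in $\mathcal H$, with locally uniform bounds, and the operators converge to $\mathcal L$ in norm. Since $\mathcal L$ is invertible, the kernels converge to (3.6), again with locally uniform bounds.

The lines are ordered and converge jointly with $M^{(n)}$. Also $\hat{\mathcal A}_i(u)\to-\infty$ as $i\to\infty$, and $\mathbb P[M=a]=0$. So the conditioned point processes converge in law. Their factorial moments on compact sets are bounded in $n$, and hence the limit has kernel (3.6).

It remains to evaluate (3.6). The contour integral for the Airy function gives
$$
\mathbf e_{s,x}=\sum_{\rho=\pm}\frac1{2\pi}\int_{\Gamma_\rho}e^{2i\rho\theta(\zeta)+s\zeta^2+ix\zeta}\,\epsilon_\rho^\zeta\,d\zeta. \tag{3.7}
$$
Together with (3.4), this gives $K_{11}$.

Let $P=P_{t,y}$, so that $\hat P(\eta)=e^{-t\eta^2-iy\eta}$, and let $\beta=\mathcal L^{-1}\mathbf v_{t,y}$. We have $\langle\alpha,\mathbf v_{t,y}\rangle=\Omega(U\alpha,P)$ for all $\alpha$. By skew-symmetry and (3.5),
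$$
\langle\epsilon^\zeta_\rho,\beta\rangle=\Omega(P,U\mathcal L^{-1}\epsilon_\rho^\zeta)=\frac{i\rho}{2\pi}\int_{\mathbb R}\frac{[m_\rho(\zeta),\Phi(\eta)]^2}{\zeta-\eta}\,\hat P(\eta)\,d\eta. \tag{3.8}
$$
Together with (3.7), this gives $K_{12}$.

Finally, $K_{22}=\Omega(P_{s,x},P-U\beta)$. Put $d_\pm=[\Psi_\pm(\zeta),\Phi(\eta)]$, $d=d_++d_-$, and
$$
C_\pm(\zeta)=\frac i{2\pi}\int_{\mathbb R}\frac{d\,d_\pm}{\zeta-\eta}\,\hat P(\eta)\,d\eta .
$$
At $\zeta=\eta$ we have $d=0$ and $d_\pm^2=1$. By Lemma 3.1, for real $\eta$ the function $d\,d_\pm/(\zeta-\eta)$ lies in $H^2_\pm$, with norm growing at most polynomially in $\eta$. So $C_\pm\in H^2_\pm$.

Take boundary values in (3.8) by the Plemelj formula and insert them in (3.3). Each half-plane contributes a term $\frac12\hat P$, and we obtain
$$
\widehat{U\beta}=\hat P+C_+-C_- .
$$
By (3.2), $K_{22}=\frac1{2\pi}\int\hat P_{s,x}\,(C_++C_-)\,d\zeta$. This is the stated formula. ∎

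## 4. Proof of Theorem 1.5

Let $F(\gamma,a)=\mathbb P[M_\gamma\le a]$. The function $\gamma\mapsto M_\gamma$ is convex and nondecreasing. Since $\tau$ is unique, its derivative at $0$ is $2\tau$. For $|\gamma|\le1$ we have $|M_\gamma-M|\le|\gamma|(M_1-M)$. The variable $M_1-M$ is integrable, because $\mathbb P[M_1>a]=O(e^{-2a})$ and $M\ge\mathcal A_1(0)$.

For $\chi\in C_c(\mathbb R)$, we may therefore differentiate the identity $\int\chi(a)F(\gamma,a)\,da=\mathbb E\int_{M_\gamma}^\infty\chi$ at $\gamma=0$. Since $M$ has density $2rF_2^2$, we get, for almost every $a$,
$$
\mathbb E[\tau\mid M=a]=-\frac{\partial_\gamma\log F(0,a)}{4r(a)},\qquad \partial_\gamma\log F(0,a)=\tfrac12\operatorname{Tr}(\mathcal L^{-1}\dot L). \tag{4.1}
$$
Here $\dot L=\partial_\gamma L^\circ|_{\gamma=0}$. The second equality follows from (1.4), because $L^\circ$ is a smooth, rapidly decaying kernel which depends smoothly on $\gamma$.

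Take $\Gamma_\pm=\mathbb R\pm i$, and write $\lambda=a+\ell$, $\mu=a+\ell'$. From Definition 1.3,
$$
\begin{aligned}
\dot L_{12}&=-4\int_0^\infty c\,\mathrm{Ai}(\lambda+c)\mathrm{Ai}(\mu+c)\,dc=\frac1{\pi^2}\int_{\Gamma_+}\!d\zeta\int_{\Gamma_-}\!d\eta\;\frac{e^{2i\theta(\zeta)-2i\theta(\eta)}}{(\zeta-\eta)^2}\,e^{i\ell\zeta-i\ell'\eta},\\
\dot L_{11}&=-\dot L_{22}=2\int_{\mathbb R}c\,\mathrm{Ai}(\lambda-c)\mathrm{Ai}(\mu+c)\,dc=\frac{\ell-\ell'}{2\pi}\int_{\Gamma_+}e^{4i\theta(\zeta)+i(\ell+\ell')\zeta}\,d\zeta .
\end{aligned}
$$
In the second line we used the substitution $c\mapsto\lambda-\mu-c$ to replace $2c$ by $\ell-\ell'$.

These formulas express $\dot L$ as an absolutely convergent integral of finite-rank operators. For a rank-one kernel, $\operatorname{Tr}(\mathcal L^{-1}\,\alpha\otimes\beta)=-\langle\alpha,\mathcal L^{-1}\beta\rangle$, so (3.4) evaluates the trace. The two off-diagonal blocks contribute equally, and so do the two diagonal blocks. In $\dot L_{11}$, the factor $\ell-\ell'$ acts on (3.4) as $-i(\partial_\zeta-\partial_\eta)$ at $\eta=\zeta$, which gives $2[m_+',m_+]^2$. Since $W=e^{2i\theta}[m_+',m_+]$, we obtain
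$$
\partial_\gamma\log F(0,a)=\frac{i}{\pi^2}I-\frac1\pi\int_{\Gamma_+}W^2\,d\zeta,\qquad I=\int_{\Gamma_+}\!d\zeta\int_{\Gamma_-}\!d\eta\;\frac{[\Psi_+(\zeta),\Psi_-(\eta)]^2}{(\zeta-\eta)^3}. \tag{4.2}
$$

We now reduce $I$ to a single integral. Fix $\zeta\in\Gamma_+$, put $d_\pm(\eta)=[\Psi_\pm(\eta),\Psi_+(\zeta)]$ and $d=d_++d_-$, and move the $\eta$ contour to $\mathbb R$. The integrand is
$$
-\frac{d_-^2}{(\eta-\zeta)^3}=\frac{d\,d_+-d\,d_--d_+^2}{(\eta-\zeta)^3}.
$$
We treat the three terms in turn, and write $V=[\Phi',\Psi_+]$.

- The function $d\,d_-$ is bounded and analytic in the lower half-plane, so it contributes $0$.
- The function $d\,d_+$ is bounded and analytic in the upper half-plane. Its $\eta$ integral is $\pi i\,(d\,d_+)''(\zeta)=\pi i\,(2VW-W')$, and $W'$ integrates to zero over $\Gamma_+$.
- The function $d_+^2/(\eta-\zeta)^3$ is antisymmetric in $(\zeta,\eta)$. It has a simple pole at $\eta=\zeta$ with residue $W^2$. Moving the $\eta$ contour above $\Gamma_+$ reverses the sign of its double integral. That double integral therefore equals $\pi i\int_{\Gamma_+}W^2$.

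Hence $I=\pi i\int_{\Gamma_+}(2VW-W^2)\,d\zeta$, and (4.2) becomes
$$
\partial_\gamma\log F(0,a)=-\frac2\pi\int_{\Gamma_+}VW\,d\zeta. \tag{4.3}
$$

Lemma 3.1 gives $[\Psi_+',\Psi_-]=[\Psi_-',\Psi_+]$ and $[\Psi_-',\Psi_-](\zeta)=W(-\zeta)$. So
$$
[\Phi',\Phi](\zeta)=2V(\zeta)-W(\zeta)+W(-\zeta).
$$
On the other hand,
$$
[\Phi',\Phi]\,W=\big[(e^{i\theta}\Phi)',e^{i\theta}\Phi\big]\,[m_+',m_+].
$$
On $\operatorname{Im}\zeta\ge1$, the first factor on the right is bounded, by Lemma 3.1(ii) and Cauchy's estimate. The second is $O(\zeta^{-2})$, by Lemma 3.1(i) and two integrations by parts. The product therefore integrates to zero over $\Gamma_+$, and
$$
2\int_{\Gamma_+}VW\,d\zeta=\int_{\Gamma_+}W(\zeta)\big(W(\zeta)-W(-\zeta)\big)d\zeta=\frac12\int_{\mathbb R}\big(W(\zeta)-W(-\zeta)\big)^2d\zeta .
$$
In the last step we moved the contour to $\mathbb R$ and symmetrized. The integrand is $O(\zeta^{-4})$ in the strip that is crossed.

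For real $\zeta$ we have $\overline{\Psi_+(\zeta)}=\Psi_+(-\zeta)$, so $W(-\zeta)=-\overline{W(\zeta)}$. Thus $\int_{\Gamma_+}VW\,d\zeta=\int_{\mathbb R}(\operatorname{Re}W)^2d\zeta$. With (4.1) and (4.3), this proves the first formula of Theorem 1.5. Integrating it against $2rF_2^2$ gives the second. ∎

## 5. Formula of the Painlevé functions

Expressions for $\Psi_\pm$ in terms of the Airy resolvent are known; see [2] and [15, Appendix B]. We derive them in our normalization and prove Lemma 3.1.

Let $b(\ell)=\mathrm{Ai}(a+\ell)$, and let $B$ be the operator on $L^2(0,\infty)$ with kernel $b(\ell+\ell')$. Put $Q=(1-B^2)^{-1}b$ and $R=BQ$, so that
$$
Q=b+BR,\qquad R=BQ. \tag{5.1}
$$
By [24], $F_2(a)=\det(1-B^2)$, $Q(0)=q(a)$ and $R(0)=r(a)$. The smoothness and decay of $Q$ and $R$ follow from (5.1).

We have $(\partial_aB)f=(Bf)'=-Bf'-f(0)\,b$. Differentiating (5.1) therefore gives
$$
\partial_aQ=Q'+B\,\partial_aR,\qquad \partial_aR=-BQ'-qb+B\,\partial_aQ .
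$$
Hence $\partial_aR=-qQ$ and $\partial_aQ=Q'-qR$. Taking transforms shows that
$$
\Psi_+(\zeta)=e^{i\theta(\zeta)}\begin{pmatrix}1+\widetilde R(\zeta)\\-\widetilde Q(\zeta)\end{pmatrix},\qquad \Psi_-(\zeta)=e^{-i\theta(\zeta)}\begin{pmatrix}-\widetilde Q(-\zeta)\\1+\widetilde R(-\zeta)\end{pmatrix}
$$
solve (1.5) with the required limits. For real $\zeta$ such solutions are unique, because $q$ is integrable at $+\infty$. This proves (i).

Extend $Q$ and $R$ to bounded functions on $\mathbb R$ by (5.1). For $\operatorname{Im}\zeta>0$ we have $\int_{\mathbb R}b(x)e^{-i\zeta x}dx=e^{2i\theta(\zeta)}$. Transforming (5.1) over the whole line gives
$$
e^{i\theta(\zeta)}\Phi(\zeta)=\begin{pmatrix}\int_{-\infty}^0Q(x)e^{-i\zeta x}dx\\[2pt] 1-\int_{-\infty}^0R(x)e^{-i\zeta x}dx\end{pmatrix}.
$$
This is bounded for $\operatorname{Im}\zeta\ge1$. In the strip $0\le\operatorname{Im}\zeta\le1$, both terms of $e^{i\theta}\Phi=e^{2i\theta}m_++m_-$ are bounded. The lower half-plane follows from the symmetry $\zeta\mapsto-\zeta$. This proves (ii).

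Finally, $[\Psi_+,\Psi_-]=[m_+,e^{i\theta}\Phi]$ is entire, even, and bounded in the upper half-plane. It is therefore constant, and it tends to $1$ along the real axis. This proves (iii). ∎
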